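\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\sn}{sn}

\title{Rigidity of the Candidate Paths for a Dubins Vehicle on a Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
On a round sphere, a shortest Dubins path is of type $CGC$ or is a concatenation of tight turns, and the candidates for turning radius $r\le\sqrt3/2$ are constructed in \cite{generation}. In this article, it is shown that this list does not survive any small deformation that destroys roundness. On every sphere whose Gaussian curvature is nonconstant and sufficiently $C^7$-close to $1$, and for every curvature bound in the range above, there is an open set of pairs of configurations all of whose shortest paths are of type $LGLR$. The same conclusion is obtained on every closed oriented surface of nonconstant curvature when the curvature bound is sufficiently large, and on every non-round sphere of positive curvature when it is sufficiently small.
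\end{abstract}

\section{Derivation of Shortest $LGLR$ Paths on a Surface}

Let $M$ be a smooth, complete, connected, oriented surface with Gaussian curvature $K$. A configuration is a point of the unit tangent bundle $SM$. Let $X$, $H$, and $V$ be the vector fields on $SM$ that move a configuration forward, transport it to the left, and rotate it to the left. They satisfy
\begin{align}\label{eq:brackets}
[V,X]=H,\qquad [V,H]=-X,\qquad [X,H]=KV.
\end{align}
A path with curvature bound $U>0$ is a solution of
\begin{align}\label{eq:model}
z'(t)=X+u(t)V,\qquad |u(t)|\le U,
\end{align}
where $t$ is arc length and the geodesic curvature $u$ is measurable. Segments with $u=U$, $-U$, and $0$ are written $L$, $R$, and $G$, and $C$ stands for $L$ or $R$. On the unit sphere, Eq.~\eqref{eq:model} is the Sabban frame model of \cite{generation}, with turning radius $r=1/\sqrt{1+U^2}$.

The planar list $CGC$, $CCC$ of Dubins \cite{dubins} was extended to the sphere for $r=1/\sqrt2$ in \cite{monroy} and for $r\le1/2$ in \cite{darbha}. Adding $CCCC$ and $CCCCC$ covers $r\le\sqrt3/2$ \cite{approach}, and closed forms are given in \cite{generation,li}. The problem on surfaces of variable curvature was studied in \cite{chitour}. For fixed, distant endpoints in the plane, the type $CGC$ is stable under small perturbations of the data \cite{poggiolini}. One might therefore expect to use the same list on a slightly flattened sphere, changing only the lengths of the segments. The results below rule this out.

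We say that \emph{$LGLR$ paths are needed} if there is a nonempty open set of pairs in $SM\times SM$ for which shortest paths exist and are all of type $LGLR$, with four segments of positive length. For such a pair, no $CGC$ path and no concatenation of any number of $C$ segments is optimal. Write $\|h\|_{C^7}=\max_{0\le j\le7}\sup_M|\nabla^jh|$.

\begin{theorem}\label{thm:near}
Let $U>0$, $\kappa\ge0$, and $\iota>\pi/\sqrt{\kappa+U^2}$. There is $\delta>0$ with the following property. If $M$ has injectivity radius at least $\iota$ and $\|K-\kappa\|_{C^7}\le\delta$, then $LGLR$ paths are needed if and only if $K$ is not constant.
\end{theorem}

\begin{corollary}\label{cor}
(a) For every $U_0>0$ there is $\delta>0$ such that, on every sphere with $K$ nonconstant and $\|K-1\|_{C^7}\le\delta$, $LGLR$ paths are needed for all $U\ge U_0$.

(b) If $M$ is closed and $K$ is not constant, then $LGLR$ paths are needed for all sufficiently large $U$. The threshold depends only on an upper bound for $\|K\|_{C^7}$ and a lower bound for the injectivity radius.
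\end{corollary}

With $U_0=1/\sqrt3$, part (a) covers the whole range $r\le\sqrt3/2$ at once. It applies, for example, to every non-round ellipsoid sufficiently close to the unit sphere. For small $U$, closeness to a round sphere is unnecessary.

\begin{theorem}\label{thm:convex}
Let $M$ be a sphere with $K$ positive and not constant. Then $LGLR$ paths are needed for all sufficiently small $U$.
\end{theorem}

\textbf{Remark:} The constants are not explicit, and neither the size of the open set nor the saving in length is estimated. Intermediate values of $U$ on surfaces far from constant curvature are not settled here.

\textbf{Remark:} Two classical rigidity theorems are related to these results. A surface has constant curvature if all its curves of sufficiently large constant geodesic curvature are closed (see \cite{herreros}), and Wiedersehen surfaces are round \cite{green}. Theorem~\ref{thm:near} concerns shortest paths and uses a single value of $U$. Its proof recovers a function from two moments on circles of one radius, in the spirit of \cite{zalcman}. The proof of Theorem~\ref{thm:convex} borrows the averaging idea of \cite{green} and the known link between Hill's equation and polar convex curves \cite{guggenheimer}.

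\subsection{L path}

Paths of bounded length that start in a compact set have a uniformly convergent subsequence, with controls converging weak-$*$. In particular, any two configurations joined by a path are joined by a shortest one.

By the maximum principle \cite{agrachev}, a shortest path has a nonzero adjoint covector $p(t)$ such that $\lambda=\langle p,X+uV\rangle$ is a nonnegative constant and the switching function $\varphi=\langle p,V\rangle$ satisfies $u\varphi=U|\varphi|$. Eq.~\eqref{eq:brackets} gives $\varphi'=-\langle p,H\rangle$ and
\begin{align}\label{eq:switch}
\varphi''+(K+U^2)\varphi=\lambda u,\qquad (\lambda,\varphi,\varphi')\ne0.
\end{align}
Two consequences will be used.
\begin{itemize}
\item[(P1)] The path is $L$ where $\varphi>0$, $R$ where $\varphi<0$, and $G$ on any interval where $\varphi\equiv0$.
\item[(P2)] If $\varphi$ vanishes at both ends of an interval of length $\ell$ and nowhere inside, then $\ell^2\max(K+U^2)\ge\pi^2$, the maximum being taken over that interval.
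\end{itemize}
For (P2), multiply Eq.~\eqref{eq:switch} by $\varphi$ to get $\int\varphi'^2\le\int(K+U^2)\varphi^2$, and apply Wirtinger's inequality.

Suppose that $K$ is constant and $\omega^2=K+U^2>0$. On the third segment of a shortest $LGLR$ path we would have $\varphi=\lambda U(1-\cos\omega t)/\omega^2$ with $\lambda>0$, and $\varphi$ would vanish at its end. That segment would contain a closed circle, which could be deleted. This proves the ``only if'' part of Theorem~\ref{thm:near}.

Now let $W=X+UV$, and let $\Phi_t$ be its flow. Fix $z_0$, and along $\Phi_t(z_0)$ put
\[
q(t)=K+U^2,\qquad V_t=d\Phi_{-t}\,V(\Phi_tz_0)\in T_{z_0}SM.
\]
For any covector $p$ at $z_0$, the computation behind Eq.~\eqref{eq:switch} shows that
\begin{align}\label{eq:dual}
\varphi(t)=\langle p,V_t\rangle\quad\text{solves}\quad \varphi''+q\varphi=U\langle p,W\rangle,\quad \varphi(0)=\langle p,V\rangle,\quad\varphi'(0)=-\langle p,H\rangle.
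\end{align}
Every solution of $\varphi''+q\varphi=\text{const}$ arises from exactly one $p$.

Consider a path $z(t)$ from $z_0'$ to $z_1'$, with length $T'$ and control $u=U-m$, so that $m\ge0$. Fix $T$ and a chart at $z_0$. If $\mu=|T'-T|+\int m+|z_0'-z_0|$ is small, then
\begin{align}\label{eq:expansion}
\Phi_{-T}(z_1')-z_0'=(T'-T)W(z_0)-\int_0^{T'}m(t)V_t\,dt+O(\mu^2).
\end{align}
Indeed, $\zeta(t)=\Phi_{-t}(z(t))$ satisfies $\zeta'=-m\,(V_t+O(\mu))$, and $\Phi_{-T}(z_1')=\Phi_{T'-T}(\zeta(T'))$. The error is uniform along a sequence of metrics converging in $C^3$.

\subsection{LGLR path}

For $z\in SM$, define $\varphi_z$ and $\psi_z$ along $\Phi_t(z)$ by
\begin{align*}
\varphi_z''+q\varphi_z&=U,\qquad\varphi_z(0)=\varphi_z'(0)=0,\\
\psi_z''+q\psi_z&=0,\qquad\psi_z(0)=0,\quad\psi_z'(0)=1.
\end{align*}
The next lemma reduces both theorems to finding one suitable $L$ segment.

\begin{lemma}\label{lem:key}
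$LGLR$ paths are needed if there are $z\in SM$ and $b,t_*>0$ such that
\begin{itemize}
\item[(i)] $\varphi_z>0$ on $[-b,t_*)\setminus\{0\}$, $\varphi_z(t_*)=0$, and $\varphi_z'(t_*)<0$;
\item[(ii)] $\psi_z(t_*)\ne0$;
\item[(iii)] the segment $\Phi_t(z)$, $-b\le t\le t_*$, is the only shortest path between its ends.
\end{itemize}
\end{lemma}

\begin{proof}
Put $z_0=\Phi_{-b}(z)$, $T=b+t_*$, and $\varphi(t)=\varphi_z(t-b)$. By (ii), a solution of $\psi''+q\psi=0$ is determined by its values at $b$ and $T$, and these values are arbitrary. By Eq.~\eqref{eq:dual}, the vectors $W,V_b,V_T$ form a basis. For small $\eta>0$, consider the open set of pairs $(z_0',z_1')$ with
\[
|z_0'-z_0|<\eta^2,\qquad \bigl|\Phi_{-T}(z_1')-z_0+\eta(V_b+V_T)\bigr|<\eta^2.
\]

\emph{Feasibility.} Follow $L,G,L,G$ from $z_0'$ for the lengths $b$, $s_1$, $t_*+s_3-s_1-s_2$, and $s_2$, and apply $\Phi_{-T}$. The result is smooth in $(z_0',s)$ and equals $z_0'$ at $s=0$. Its derivative in $s$ at $(z_0,0)$ is $(-UV_b,-UV_T,W)$. The inverse function theorem gives a path to $z_1'$ with $s_1,s_2=\eta/U+O(\eta^2)>0$ and $s_3=O(\eta^2)$. Hence shortest paths exist and have length $T'\le T+O(\eta^2)$.

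It now suffices to take any sequence of such shortest paths with $\eta\to0$ and to find a subsequence of type $LGLR$.

\emph{Location of the deviations from $L$.} By compactness and (iii), $T'\to T$ and the controls tend weak-$*$ to $U$. Thus $\mu\to0$. Pairing Eq.~\eqref{eq:expansion} with covectors gives
\begin{align}\label{eq:moments}
\int m\varphi=T'-T+O(\eta^2+\mu^2),\qquad
\int m\psi=\eta\bigl(\psi(b)+\psi(T)\bigr)+O(\eta^2+\mu^2)
\end{align}
for each solution of $\psi''+q\psi=0$. Choose $\psi(b)=\psi(T)>0$ so small that $\varphi+\psi\ge c>0$ on a neighborhood of $[0,T]$. Adding the two equations gives
\[
c\int m+(T-T')\le O(\eta+\mu^2).
\]
Since $|T'-T|\le T-T'+O(\eta^2)$, it follows that $\mu=O(\eta)$. The first equation now gives $\int m\varphi\le O(\eta^2)$. The measures $m\,dt/\eta$ are therefore bounded, and their weak limits are supported on $\{b,T\}$. By the second equation, they converge to the sum of the unit masses at $b$ and $T$.

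\emph{Type of the path.} Normalize the switching function $\varphi_\eta$ by $\lambda^2+\varphi_\eta(0)^2+\varphi_\eta'(0)^2=1$. By Eq.~\eqref{eq:switch}, a subsequence converges in $C^1$ to a nonzero solution of $\varphi_*''+q\varphi_*=\lambda_*U$ with $\lambda_*\ge0$. We have $\varphi_\eta\ge0$ outside the set $\{u=-U\}$, whose measure tends to zero. We also have $\varphi_\eta\le0$ almost everywhere on $\{m>0\}$. Hence $\varphi_*(b)=\varphi_*(T)=0$, so $\varphi_*=\lambda_*\varphi$ and $\lambda_*>0$.

The path is therefore $L$ outside fixed small neighborhoods of $b$ and $T$. Near $b$, (P2) shows that the zero set of $\varphi_\eta$ is connected and that $\varphi_\eta>0$ off it. Since $m$ has positive mass there, this set is a $G$ segment of positive length. Near $T$, the function $\varphi_\eta$ is strictly decreasing and $m$ again has positive mass. So the path ends with an $R$ segment of positive length.
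\end{proof}

\subsection{LGLR path when the curvature is nearly constant}

To prove Theorem~\ref{thm:near}, take any sequence of surfaces with injectivity radius at least $\iota$, nonconstant $K$, and $\|K-\kappa\|_{C^7}\to0$. It suffices to show that Lemma~\ref{lem:key} applies to all but finitely many of them. The index is suppressed, and the positive constants $c,C$ do not depend on it. Decrease $\iota$, keeping $\iota>\pi/\sqrt{\kappa+U^2}$, so that $\iota\sqrt\kappa<\pi$.

Let $\varepsilon=\sup|\nabla K|>0$, and choose $x_0$ with $|\nabla K(x_0)|\ge\varepsilon/2$. Landau's inequality along geodesics gives $\|\nabla S\|_\infty^2\le C\|S\|_\infty\|\nabla^2S\|_\infty$ for a tensor field $S$. Iterating it gives
\begin{align}\label{eq:landau}
\|\nabla^2K\|_\infty\le C\|\nabla K\|_\infty^{5/6}\|\nabla^7K\|_\infty^{1/6}\le C\varepsilon^{5/6}.
\end{align}

Let $M_0$ be the complete simply connected surface of constant curvature $\kappa_0=K(x_0)$, and put
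\[
\omega=\sqrt{\kappa_0+U^2},\qquad T_0=2\pi/\omega.
\]
Let $\sn$ solve $\sn''+\kappa_0\sn=0$ with $\sn(0)=0$ and $\sn'(0)=1$. The tight turns of $M_0$ are circles of length $T_0$, whose intrinsic radius $\rho_0$ is the first positive root of $\sn'=U\sn$. Their diameter satisfies $2\rho_0\le T_0/2$. Fix $\beta>0$ such that eventually $T_0/2+2\beta<\iota$.

Normal coordinates about any point within distance $\iota$ of $x_0$ identify the ball of radius $\iota$ with a ball in $M_0$. On this ball $K-\kappa_0$ is $O(\varepsilon)$ in $C^1$. By the Jacobi equation along the rays, the two metrics differ by $O(\varepsilon)$ in $C^1$ and by $o(1)$ in $C^3$. Their tight turns from a common configuration thus differ by $O(\varepsilon)$ over bounded lengths inside the ball.

\subsubsection{Choice of the $L$ segment}

\begin{lemma}\label{lem:dip}
There is a configuration $z$, based within distance $2\rho_0+\beta$ of $x_0$, with $\varphi_z(T_0)\le-c\varepsilon^{11/6}$.
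\end{lemma}

\begin{proof}
Use normal coordinates at $x_0$, and regard $h=K-\kappa_0$ as a function on a ball of $M_0$. By Eq.~\eqref{eq:landau}, $\|h\|_{C^2}\le C\varepsilon^{5/6}$. Until the last step, all geometric operations refer to $M_0$. For a unit vector $e$ at a point $o$, let
\[
h_\rho(o,e)=h(\exp_o\rho e),
\]
and let $\bar h(o,\rho)$ be the average of $h_\rho$ over $e$. Let $B_\rho$ be the ball of radius $\beta+\rho$ about $x_0$. Over $B_{\rho_0}$, write $h_{\rho_0}=\sum_{j\ge0}a_j$, where $a_j$ is the real Fourier component of order $j$ in the angle of $e$. Put $a=a_1+a_2$. We first bound $a$ from below.

The Jacobi fields of $M_0$ give
\[
Xh_\rho=\partial_\rho h_\rho,\qquad \sn(\rho)\,Hh_\rho=\sn'(\rho)\,Vh_\rho.
\]
The field $V$ preserves the Fourier order, while $X$ and $H$ change it by one, by Eq.~\eqref{eq:brackets}. At $\rho=\rho_0$, the component of order $0$ of the first identity and the component of order $1$ of the second are
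\[
\partial_\rho\bar h=(Xa_1)_0,\qquad H\bar h=UVa_1-(Ha_2)_1.
\]
Hence $|\partial_\rho\bar h|+|\nabla\bar h|\le C\|a\|_{C^1}$ on $B_{\rho_0}\times\{\rho_0\}$.

Circular means satisfy the Darboux equation $\partial_\rho^2\bar h+(\sn'/\sn)\partial_\rho\bar h=\Delta\bar h$ \cite{helgason}. Let
\[
E(\rho)=\int_{B_\rho}\bigl((\partial_\rho\bar h)^2+|\nabla\bar h|^2\bigr),\qquad 0<\rho\le\rho_0.
\]
Integration by parts, with $n$ the outer normal, gives
\[
E'=-2\frac{\sn'}{\sn}\int_{B_\rho}(\partial_\rho\bar h)^2+\int_{\partial B_\rho}\bigl((\partial_\rho\bar h)^2+|\nabla\bar h|^2+2\,\partial_\rho\bar h\,\partial_n\bar h\bigr)\ge-2\frac{\sn'}{\sn}E.
\]
So $\sn^2E$ is nondecreasing.

The gradient $\nabla\bar h$ has Lipschitz constant $O(\varepsilon^{5/6})$ in $(o,\rho)$, and its norm at $(x_0,0)$ is at least $\varepsilon/2$. Take $\rho=c\varepsilon^{1/6}$ with $c$ small. Then $|\nabla\bar h(o,\rho)|\ge\varepsilon/4$ whenever $o$ is within $\rho$ of $x_0$. Therefore
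\[
c\varepsilon^2\rho^4\le\sn(\rho)^2E(\rho)\le\sn(\rho_0)^2E(\rho_0)\le C\|a\|_{C^1}^2\le C\|a\|_{C^0}\|a\|_{C^2}\le C\varepsilon^{5/6}\|a\|_{C^0}.
\]
This yields $\|a\|_{C^0}\ge c\varepsilon^{11/6}$.

Choose a center $o$ at which this norm is attained, and parametrize $e$ by its angle. The function
\[
F(\theta)=\int_0^{2\pi}h_{\rho_0}(o,\theta+s)\bigl(\sin s-\tfrac12\sin2s\bigr)\,ds
\]
has mean zero and depends linearly and injectively on $a(o,\cdot)$, which lies in a fixed four-dimensional space. By compactness of the unit sphere of that space, $F(\theta)\le-c\varepsilon^{11/6}$ for some $\theta$.

Let $z$ be the configuration at angle $\theta$ on the left tight circle about $o$. Along the $L$ segment of $M$ from $z$,
\[
q(t)=\omega^2+h_{\rho_0}(o,\theta+\omega t)+O(\varepsilon^2),
\]
because the segment is within $O(\varepsilon)$ of the circle and $|\nabla h|=O(\varepsilon)$. Also $\varphi_z=U(1-\cos\omega t)/\omega^2+O(\varepsilon)$. Variation of constants gives
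\[
\varphi_z(T_0)=\frac1\omega\int_0^{T_0}\sin(\omega t)\,(q-\omega^2)\varphi_z\,dt=\frac{U}{\omega^4}F(\theta)+O(\varepsilon^2)\le-c\varepsilon^{11/6}.\qedhere
\]
\end{proof}

For this $z$, the functions $\varphi_z$ and $\psi_z$ differ by $O(\varepsilon)$ in $C^2$ from $U(1-\cos\omega t)/\omega^2$ and $\sin(\omega t)/\omega$. Thus $\varphi_z$ is strictly convex on fixed neighborhoods of $0$ and $T_0$, and positive between them. It has exactly one zero $t_*=T_0-d$ in $(0,T_0)$. This zero is simple, and $d\to0$. Since $\varphi_z'=O(\varepsilon+d)$ on $[t_*,T_0]$, Lemma~\ref{lem:dip} gives $c\varepsilon^{11/6}\le C(\varepsilon d+d^2)$. Consequently,
\begin{align}\label{eq:margin}
\varepsilon=o(d).
\end{align}
In particular, $\psi_z(t_*)=-d+o(d)\ne0$. Conditions (i) and (ii) of Lemma~\ref{lem:key} hold with $b=\varepsilon$.

\subsubsection{Optimality of the $L$ segment}

By Eq.~\eqref{eq:margin}, the segment falls short of a full turn by much more than the size of the perturbation. This margin gives (iii).

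Let $z_0=\Phi_{-\varepsilon}(z)$, $T=T_0-d+\varepsilon$, and $z_1=\Phi_T(z_0)$. Use normal coordinates at the base point of $z_0$. Since $\Phi_{T_0}(z_0)=z_0+O(\varepsilon)$,
\begin{align}\label{eq:end}
z_1=z_0-d\,W+o(d).
\end{align}
Suppose that, along a subsequence, a different path joins $z_0$ to $z_1$ with length $T'\le T$. It stays within distance $T_0/2+o(1)$ of the base point, hence inside the coordinate ball. A further subsequence converges to a closed path through $z_0$ on the plane or sphere of curvature $\kappa$, of length at most $2\pi/\sqrt{\kappa+U^2}$.

As a curve in $\mathbb R^3$, the limit has curvature at most $\sqrt{\kappa+U^2}$. By Fenchel's theorem \cite{milnor}, a nonconstant closed curve has total curvature at least $2\pi$, with equality only for a plane convex curve. The limit is therefore a point, the left tight circle, or the right tight circle.

\emph{The limit is a point.} The coordinate in the direction of the heading of $z_0$ increases along the path. By Eq.~\eqref{eq:end}, its total change is $-d+o(d)<0$, a contradiction.

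\emph{The limit is the left circle.} Then $\mu\to0$ in Eq.~\eqref{eq:expansion}, whose left side is zero. Choose $p$ with $\langle p,W\rangle=1$, $\langle p,V\rangle=U/\omega^2$, and $\langle p,H\rangle=0$. By Eq.~\eqref{eq:dual}, $\langle p,V_t\rangle=U/\omega^2+o(1)$ uniformly. Hence
\[
(T-T')+\bigl(U/\omega^2+o(1)\bigr)\int m=O(\mu^2).
\]
The left side is at least $c\mu$. So $\mu=0$ and the two paths coincide, a contradiction.

\emph{The limit is the right circle.} Write $u=-U+m$ and $\mu=|T'-T_0|+\int m$, so that $\mu\to0$. Apply the mirror image of Eq.~\eqref{eq:expansion} to the $R$ segment of length $T_0$ from $z_0$. Near $z_0$, the flow of $X-UV$ for time $-T_0$ is within $O(\varepsilon)$ of the identity. The left side of the expansion is thus $-d\,W+o(d)$.

Choose $p$ with $\langle p,X-UV\rangle=1$, $\langle p,V\rangle=-U/\omega^2$, and $\langle p,H\rangle=0$. Then $\langle p,W\rangle=1-2U^2/\omega^2$, and pairing gives
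\[
(T_0-T')+\bigl(U/\omega^2+o(1)\bigr)\int m=\bigl(1-2U^2/\omega^2\bigr)d+o(d)+O(\mu^2).
\]
The left side is at least $c\mu$, so $\mu=O(d)$. It is also at least $T_0-T=d+o(d)$, which is impossible because $U^2/\omega^2$ is bounded away from zero.

This establishes (iii) and proves Theorem~\ref{thm:near}. \qed

\begin{proof}[Proof of Corollary~\ref{cor}]
Multiply all lengths by $U$. The curvature bound becomes $1$, the norm $|\nabla^jK|$ is multiplied by $U^{-2-j}$, and the injectivity radius is multiplied by $U$. Part (b) follows from Theorem~\ref{thm:near} with $\kappa=0$ and $\iota=4$.

If (a) fails, there are counterexamples with $\delta_n\to0$ and $U_n^{-2}\to\kappa\in[0,U_0^{-2}]$. A sphere with $0<K\le K_{\max}$ has injectivity radius at least $\pi/\sqrt{K_{\max}}$ \cite{klingenberg}. The rescaled injectivity radii are therefore at least $\pi U_n/\sqrt{1+\delta_n}$, whose limit, possibly infinite, exceeds $\pi/\sqrt{\kappa+1}$. The rescaled curvatures tend to $\kappa$ in $C^7$. This contradicts Theorem~\ref{thm:near}.
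\end{proof}

\subsection{LGLR path on a positively curved sphere}

Let $M$ be a sphere with $K>0$, and let $\Gamma_t$ be its geodesic flow. Along $\Gamma_t(z)$, let $y=(\chi,\psi)\in\mathbb R^2$ solve
\[
y''+Ky=0,\qquad y(0)=(1,0),\qquad y'(0)=(0,1).
\]
Then
\begin{align}\label{eq:jacobi}
d\Gamma_t(X)=X,\qquad d\Gamma_t(H)=\chi H+\chi'V,\qquad d\Gamma_t(V)=\psi H+\psi'V.
\end{align}
Since $\det(y,y')=1$, the vector $y$ turns counterclockwise. It completes a half turn and a full turn at the first two positive zeros $\tau_1(z)<\tau_2(z)$ of $\psi$. These zeros exist because $\min K>0$, and they are smooth in $z$. Define
\[
A(z)=\int_0^{\tau_2(z)}\psi(t)\,dt.
\]
Theorem~\ref{thm:convex} follows from two facts. If $A\not\equiv0$, then Lemma~\ref{lem:key} applies for all small $U$. If $A\equiv0$, then $K$ is constant.

\subsubsection{Case with $A\not\equiv0$}

\emph{Choice of the geodesic.} Traversing a geodesic backward from $\tau_2$ replaces $\psi(t)$ by $-\psi(\tau_2-t)/\psi'(\tau_2)$, which reverses the sign of $A$. So we may choose $z$ with $A(z)>0$.

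We may also assume that $\Gamma_t(z)\ne z$ for $0<t<\tau_2(z)$. To see this, let $z_\theta$ be $z$ rotated by $\theta$. At a solution of $\Gamma_t(z_\theta)=z_\theta$, the derivatives of $\Gamma_t(z_\theta)-z_\theta$ in $t$ and $\theta$ are $X$ and $\psi H+(\psi'-1)V$. They are independent for $0<t<\tau_2(z_\theta)$. Such solutions are thus isolated, and only countably many $\theta$ must be avoided.

Put
\[
Y(t)=\int_0^ty,\qquad I(t)=\int_0^t\psi,\qquad f=\det(Y,y).
\]
Then $f''+Kf=1$, $f(0)=f'(0)=0$, and $\psi f'-\psi'f=I$. The function $I$ increases up to $\tau_1$ and then decreases to $A(z)>0$, so it is positive on $(0,\tau_2]$. Also $f(t)=\int_0^t\det(y(s),y(t))\,ds>0$ on $(0,\tau_1]$, whereas $f(\tau_2)=-A(z)/\psi'(\tau_2)<0$. The first positive zero $t_0$ of $f$ therefore lies in $(\tau_1,\tau_2)$, and
\[
\psi(t_0)<0,\qquad f'(t_0)=I(t_0)/\psi(t_0)<0.
\]
On $(0,t_0]$, the curve $Y$ lies in the open upper half-plane, since $I>0$. Its polar angle is strictly increasing, since $f>0$ on $(0,t_0)$. Hence $Y$ is an injective immersion of $[0,t_0]$.

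Choose $b>0$ so small that the following hold on $J=[-b,t_0]$: the function $f$ is positive except at $0$ and $t_0$; the vector $y$ turns by less than $2\pi$; and both $Y$ and $t\mapsto\Gamma_t(z)$ are injective.

As $U\to0$, we have $\varphi_z/U\to f$ and $\psi_z\to\psi$ in $C^2$ on bounded intervals. So (i) and (ii) of Lemma~\ref{lem:key} hold for small $U$, with $t_*\to t_0$.

\emph{Optimality of the $L$ segment.} Suppose that (iii) fails along a sequence $U\to0$. Then a different path, with control $U-m$ and length $T'\le T=b+t_*$, has the same ends. Both paths remain within $O(U)$ of the geodesic in $SM$. Since $t\mapsto\Gamma_t(z)$ is injective on $J$, we have $T'-T\to0$.

Use Fermi coordinates $(x,\xi)$ on a thin immersed strip along a slightly longer piece of the geodesic, with $\xi$ increasing to the left. The metric is $D^2dx^2+d\xi^2$, where $D=1+O(\xi^2)$. The $L$ segment and its competitor lift to graphs $\xi_0$ and $\xi_1$ over a common interval that tends to $J$. These functions and their first two derivatives are $O(U)$. The difference $w=\xi_0-\xi_1$ vanishes with its derivative at both ends. Extend $w$ and $m$ by zero, and put $\mu=\int m\,dx=O(U)$. Here $\mu>0$, since the paths differ.

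The geodesic curvature $k[\xi]$ of a graph is a smooth function of $(x,\xi,\xi',\xi'')$, with linearization $\xi''+K\xi$ at zero. Consequently,
\begin{align}\label{eq:w}
w''+Kw=m+O(U)\bigl(|w|+|w'|+|w''|\bigr).
\end{align}
Likewise, $k[\xi_0-sw]=U-sm$ up to an error of the same form, for $0\le s\le1$. Gronwall's inequality gives $\|w\|_{C^1}+\|w''\|_{L^1}=O(\mu)$. The first variation of length now yields
\begin{align}\label{eq:length}
T'-T=\int_0^1\!\!\int k[\xi_0-sw]\,D(x,\xi_0-sw)\,w\,dx\,ds=\int\Bigl(U-\frac m2\Bigr)w\,dx+O(U^2\mu).
\end{align}

Pass to a subsequence along which $w/\mu\to w_*$ uniformly, $m\,dx/\mu$ tends weakly to a probability measure $\nu$ on $J$, and $m/(2U)$ tends weak-$*$ to a function $m_*$ with $0\le m_*\le1$. By Eq.~\eqref{eq:w}, $w_*''+Kw_*=\nu$, and $w_*$ vanishes outside $J$. Thus $w_*\not\equiv0$, and solving from either end gives
\[
w_*(x)=\int_{s<x}\det(y(s),y(x))\,d\nu(s)=\int_{s>x}\det(y(x),y(s))\,d\nu(s).
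\]
On at least one side of $x$ in $J$, the vector $y$ turns by less than $\pi$. Hence $w_*\ge0$.

Dividing Eq.~\eqref{eq:length} by $U\mu$ gives $\int(1-m_*)w_*\le0$ in the limit. So $m_*=1$ almost everywhere on the nonempty open set $\{w_*>0\}$. It follows that $\mu/(2U)\to\int m_*>0$, that $\nu=m_*\,dx/\int m_*$, and that $w_*$ is $C^1$. On a component $(x_1,x_2)$ of $\{w_*>0\}$, the function $w_*''+Kw_*$ is a positive constant, and $w_*=w_*'=0$ at both ends. Multiplying by $y$ and integrating by parts gives $Y(x_2)=Y(x_1)$. This contradicts the injectivity of $Y$.

Thus (iii) holds, and $LGLR$ paths are needed for all small $U$.

\subsubsection{Special case with $A\equiv0$}

\emph{The Jacobi fields are periodic with mean zero.} Along a fixed geodesic, let $\sigma(t)>t$ be the time at which $y$ completes a full turn starting from $t$. Then $y(\sigma)=\alpha y(t)$ with $\alpha=\alpha(t)>0$. Differentiating and using $\det(y,y')=1$ gives $\sigma'=\alpha^2$. The vector $Z(t)=\int_t^{\sigma(t)}y$ therefore satisfies
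\[
Z'=(\alpha^3-1)y.
\]
The condition $A(\Gamma_tz)=0$ reads $\det(y,Z)=0$. Differentiating it gives $\det(y',Z)=0$. Hence $Z=0$, $\alpha=1$, and $\sigma'=1$. So $y$ has period $\tau=\tau_2(z)$ and mean zero. Since $y''=-Ky$, the curvature along the geodesic also has period $\tau$.

\emph{The period is independent of the geodesic.} Let $\vartheta_X,\vartheta_H,\vartheta_V$ be the coframe dual to $X,H,V$. Eq.~\eqref{eq:brackets} gives
\[
d\vartheta_H=-\vartheta_V\wedge\vartheta_X,\qquad d\vartheta_V=-K\,\vartheta_X\wedge\vartheta_H.
\]
By Eq.~\eqref{eq:jacobi}, the map $z\mapsto\Gamma_{\tau(z)}(z)$ preserves $K$, $\vartheta_H$, and $\vartheta_V$, and pulls $\vartheta_X$ back to $\vartheta_X+d\tau$. Pulling back the two equations gives $\vartheta_V\wedge d\tau=0$ and $K\,d\tau\wedge\vartheta_H=0$. Thus $\tau$ is constant.

\emph{All geodesics are closed, with length $\tau$.} The map $\Gamma_\tau$ preserves $X,H,V$. It therefore commutes with rotations of the fibers and covers an orientation-preserving diffeomorphism of the sphere, which has a fixed point. Moreover, $-\Gamma_\tau(z)=\Gamma_\tau(-z)=-\Gamma_{-\tau}(z)$, so $\Gamma_{2\tau}$ is the identity. Over the fixed point, $\Gamma_\tau$ is thus a rotation by $0$ or $\pi$. The angle $\pi$ is impossible, because $\Gamma_\tau(z)=-z$ would imply $\Gamma_{\tau/2}(z)=-\Gamma_{\tau/2}(z)$. So $\Gamma_\tau$ fixes a configuration. It commutes with the flows of $X$ and $V$, which together act transitively on $SM$, so it is the identity.

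If all geodesics on a Riemannian two-sphere are closed, they have a common least period $\ell$ \cite{gromoll}, and the area is $\ell^2/\pi$ \cite{weinstein}. Here $\ell\le\tau$. Eq.~\eqref{eq:jacobi} gives $\psi(\ell)=0$ and $\psi'(\ell)=1$, so $\ell\ge\tau$. The area of $M$ is therefore $\tau^2/\pi$.

\emph{The curvature is constant.} In one period, $y$ goes once around the origin, with $\det(y,y')=1$ and $\det(y',y'')=K>0$. It bounds a convex body $B$ with
\[
|B|=\frac\tau2,\qquad \int_Bv\,dv=\frac13\int_0^\tau y\,dt=0.
\]
The boundary of the polar body $B^\circ$ is the curve $y'$ rotated by a right angle, so $|B^\circ|=\frac12\int_0^\tau K\,dt$. The Blaschke--Santal\'o inequality \cite{schneider} states that $|B||B^\circ|\le\pi^2$ for a plane convex body with centroid at the origin, with equality only for an ellipse. Along every geodesic, therefore,
\begin{align}\label{eq:santalo}
\tau\int_0^\tau K\,dt\le4\pi^2.
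\end{align}
Average over $SM$ with the Liouville measure, which is invariant under $\Gamma_t$. By the Gauss--Bonnet theorem, the left side has average $\tau^2\cdot4\pi/(\tau^2/\pi)=4\pi^2$. By continuity, equality holds in Eq.~\eqref{eq:santalo} for every geodesic. Each $B$ is then an ellipse centered at the origin. A linear map of determinant one takes it to a disc, and $\det(y,y')=1$ makes the motion on its boundary uniform. Hence $K$ is constant along every geodesic, and so on $M$.

This completes the proof of Theorem~\ref{thm:convex}. \qed

\begin{thebibliography}{99}

\bibitem{generation} D.~P. Kumar, S.~Darbha, S.~G. Manyam, and D.~Casbeer, ``Generation of paths for motion planning for a Dubins vehicle on sphere,'' arXiv preprint, April 2025.

\bibitem{dubins} L.~E. Dubins, ``On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents,'' \emph{Amer. J. Math.}, vol.~79, 1957.

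\bibitem{monroy} F.~Monroy-P\'erez, ``Non-Euclidean Dubins' problem,'' \emph{J. Dynam. Control Systems}, vol.~4, 1998.

\bibitem{darbha} S.~Darbha, A.~Pavan, K.~R. Rajagopal, S.~Rathinam, D.~W. Casbeer, and S.~G. Manyam, ``Optimal geodesic curvature constrained Dubins' paths on a sphere,'' arXiv:2203.16426.

\bibitem{approach} D.~P. Kumar, S.~Darbha, S.~G. Manyam, and D.~Casbeer, ``A new approach to motion planning in 3D for a Dubins vehicle: Special case on a sphere,'' arXiv:2504.01215.

\bibitem{li} L.~Li, Q.~Feng, Y.~Liang, and K.~Li, ``An analytic solution to the optimal spherical Dubins path problem with geodesic curvature constraints,'' arXiv:2601.01174.

\bibitem{chitour} Y.~Chitour and M.~Sigalotti, ``Dubins' problem on surfaces. I. Nonnegative curvature,'' \emph{J. Geom. Anal.}, vol.~15, 2005; ``II. Nonpositive curvature,'' \emph{SIAM J. Control Optim.}, vol.~45, 2006.

\bibitem{poggiolini} L.~Poggiolini and G.~Stefani, ``Structural stability for bang--singular--bang extremals in the minimum time problem,'' arXiv:1305.2773.

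\bibitem{herreros} P.~Herreros, ``Scattering boundary rigidity in the presence of a magnetic field,'' arXiv:1004.2486.

\bibitem{green} L.~W. Green, ``Auf Wiedersehensfl\"achen,'' \emph{Ann. of Math.}, vol.~78, 1963.

\bibitem{zalcman} L.~Zalcman, ``Offbeat integral geometry,'' \emph{Amer. Math. Monthly}, vol.~87, 1980.

\bibitem{guggenheimer} H.~Guggenheimer, ``Hill equations with coexisting periodic solutions,'' \emph{J. Differential Equations}, vol.~5, 1969.

\bibitem{agrachev} A.~A. Agrachev and Yu.~L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.

\bibitem{helgason} S.~Helgason, \emph{Groups and Geometric Analysis}. Academic Press, 1984.

\bibitem{milnor} J.~W. Milnor, ``On the total curvature of knots,'' \emph{Ann. of Math.}, vol.~52, 1950.

\bibitem{klingenberg} W.~Klingenberg, ``Contributions to Riemannian geometry in the large,'' \emph{Ann. of Math.}, vol.~69, 1959.

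\bibitem{gromoll} D.~Gromoll and K.~Grove, ``On metrics on $S^2$ all of whose geodesics are closed,'' \emph{Invent. Math.}, vol.~65, 1981.

\bibitem{weinstein} A.~Weinstein, ``On the volume of manifolds all of whose geodesics are closed,'' \emph{J. Differential Geom.}, vol.~9, 1974.

\bibitem{schneider} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press, 2014.

\end{thebibliography}

\end{document}
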